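\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\Z{\mathbb{Z}}
\def\dom{\operatorname{dom}}
\def\ex{\operatorname{ex}}
\def\sd{\mathbin{\triangle}}

\begin{document}

\title{\bf Convex Optimization over Colored Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deza and Onn showed that a subgraph minimizing a sum of convex functions of the vertex degrees can be found in polynomial time. We extend this to multivariate functions. Every vertex sorts its edges into $k$ colors and pays a jump $\mathrm{M}^\natural$-convex function of its $k$ color degrees. The functions are given only by evaluation oracles, and the edges have capacities encoded in binary. We solve this problem over any graph in time $2^{O(k)}$ times a polynomial whose degree does not depend on $k$. Exponential dependence on $k$ is unavoidable. Degree lists with gaps of length at most one can be imposed at univariate convex vertices within the same time bound.
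\end{abstract}

\section{Introduction}

Let $H=([n],E)$ be a graph with capacities $u\in\Z_+^E$. A {\em subgraph} is an integer vector $x$ with $0\le x\le u$. Suppose that every vertex colors its incident edges with colors from $[k]$, where the two ends of an edge need not agree. The {\em colored degree} of $i$ is the vector $d_i(x)\in\Z^k$ whose $c$-th entry is the sum of $x_e$ over the edges that have color $c$ at $i$. We study the following problem.

\vskip.2cm\noindent{\bf Optimization over Colored Degree Sequences.}
Given $H$, $u$, the colorings, functions $f_i:\Z^k\to\Z\cup\{\infty\}$, and convex functions $w_e:\{0,\dots,u_e\}\to\Z$, find a subgraph $x$ minimizing $\sum_i f_i(d_i(x))+\sum_e w_e(x_e)$, or report that no subgraph has finite value.

\vskip.2cm
The case with $k=1$, unit capacities and $w=0$ is the problem of Deza and Onn. They prove that it is NP-hard in general and polynomial for convex $f_i$ \cite[Theorem 1.2]{DO}; for the convex case see also Apollonio and Seb\H{o} \cite{AS}.

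We use Murota's notion of convexity in several variables \cite{Mu1,Mu2}. Let $\dom f$ be the set, assumed nonempty, on which $f$ is finite. A {\em step} from $x$ to $y$ is a signed unit vector $s$ with $\|x+s-y\|_1<\|x-y\|_1$. We call $f$ {\em jump convex} if for all $x,y\in\dom f$ and every step $s$ from $x$ to $y$ there is a vector $t$, either zero or a step from $x+s$ to $y$, such that
\begin{equation}\label{exc}
f(x+s+t)+f(y-s-t)\ \le\ f(x)+f(y)\ .
\end{equation}
We call $f$ {\em even} if $t$ can always be taken nonzero. The coordinate sum then has constant parity on $\dom f$. In \cite{Mu2} these two classes are called jump $\mathrm{M}^\natural$-convex and jump M-convex.

Univariate convex functions are jump convex. So are all $\mathrm{M}^\natural$-convex functions, which include the negatives of matroid rank functions and of gross substitutes valuations, and separable convex functions restricted to integral polymatroids. Matching gadgets such as that of \cite{DO} cannot cover this class, since there is an even delta-matroid on six elements that no such gadget realizes \cite{KKR}.

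Throughout, $U:=1+\sum_e u_e$ and $\dom f_i\subseteq[0,U]^k$. The functions are presented by evaluation oracles, along with one point of each $\dom f_i$ and a bound $C\ge2$ on the absolute values of all finite values. We set $L:=n+|E|+\log U+\log C$.

\vskip.2cm
The classical oracle bound for matroid parity \cite{JK,Lov} limits what can be achieved.

\begin{proposition}\label{hard}
For $k=4r$, any deterministic algorithm for our problem with jump convex functions needs at least $\binom{2r}{r}-1$ oracle calls, even with unit capacities and $n=k+1$.
\end{proposition}

Our main result matches this bound up to the constant in the exponent.

\begin{theorem}\label{main}
Optimization over colored degree sequences can be solved in time $2^{O(k)}L^{O(1)}$ for every graph, all capacities, and all jump convex functions $f_1,\dots,f_n$.
\end{theorem}

The time is thus polynomial for $k=O(\log L)$, and $k=1$ already contains the convex theorem of \cite{DO}. Combining Theorem \ref{main} with a reduction of Shao and Xu \cite{SX}, we can add general factor constraints, which need not be jump convex.

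\begin{theorem}\label{lists}
Suppose in addition that each vertex $i$ in some set $I$ uses one color, has a univariate convex function $f_i$, and must have its degree in a list $B_i$ whose consecutive members differ by at most two. If the lists are written using $\ell$ intervals and parity intervals in total, then the problem can be solved in time $2^{O(k)}(L+\ell)^{O(1)}$.
\end{theorem}

Here a parity interval is a set $\{a,a+2,\dots,b\}$.

The closest earlier results are of three kinds. First, for one color, the general factor theorem of Cornu\'ejols \cite{Cor} was extended to edge weights in \cite{DP,Kob} and to binary capacities in \cite{SX}. Theorem \ref{lists} contains the polynomial solvability of these problems, though not the strongly polynomial bound of \cite{SX}. Second, multivariate functions can be handled when there is extra structure. Over bipartite graphs, $\mathrm{M}^\natural$-convex functions give a submodular flow problem \cite{IMM}, and linearly represented matroids give a weighted linear matroid parity problem \cite{IK}.

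Third, Kazda, Kolmogorov and Rol\'inek \cite{KKR} solve the feasibility problem over any graph when the variables are $0/1$ and each vertex carries an explicitly listed even delta-matroid. The recent preprint \cite{TF} works with weighted systems of this kind, whose vertices carry tables of valuated even delta-matroids. We claim no priority for this tabulated $0/1$ case, and include a proof of it because we need it as a subroutine. The new content of Theorem \ref{main} is the treatment of oracle functions, unbounded degrees and binary capacities, with the optimal form of dependence on $k$. A table of $f_i$ can have size $n^{\Omega(k)}$ with unit capacities, and size exponential in $L$ in general.

To avoid such tables we solve a linear relaxation and then repair its solution, a strategy known for $b$-matchings \cite{Ans}. The main point is that each repair can be carried out optimally while changing every variable by at most four (Lemma \ref{near}).

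We do not settle the problem for the larger class of valuated jump systems of \cite{SX}. That case includes Feder's question on arbitrary delta-matroid constraints \cite{Fed}.

\vskip.2cm
Section \ref{s2} proves Proposition \ref{hard} and collects exchange properties. Section \ref{s3} gives the subroutine for listed functions. Theorem \ref{main} is proved in Section \ref{s4} and Theorem \ref{lists} in Section \ref{s5}.

\section{Hardness and exchange properties}\label{s2}

We start with the lower bound, which uses the construction of \cite{JK,Lov}.

\vskip.2cm\noindent{\bf Proposition \ref{hard}}
{\it For $k=4r$, any deterministic algorithm for our problem with jump convex functions needs at least $\binom{2r}{r}-1$ oracle calls, even with unit capacities and $n=k+1$.}

\begin{proof}
Let $H$ consist of $2r$ triangles sharing vertex $1$, and let $w=0$. Every other vertex uses one color and has $f_i(0)=f_i(2)=0$ and $f_i=\infty$ elsewhere. Vertex $1$ gives its $k$ edges distinct colors, so $f_1$ is a set function. Call a set of these edges {\em paired} if it consists of both edges from each of $r$ triangles. Let $f_1$ be finite exactly on the $2r$-sets. It equals $1$ on all paired sets except a hidden one, and $0$ on the other $2r$-sets.

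To verify \eqref{exc}, take $2r$-sets $S,T$ and $e\in S\setminus T$. The case $|S\setminus T|=1$ is trivial. Distinct paired sets differ in at least four elements. So $S-e+e'$ is paired for at most one $e'\in T\setminus S$, and the same holds for $T+e-e'$. If $T\setminus S=\{e',e''\}$, then $S-e+e'$ and $T+e-e''$ differ in two elements, so they are not both paired. Hence some $e'$ makes both exchanged sets unpaired, and \eqref{exc} holds.

The subgraphs of finite value correspond to the paired sets, and the hidden one is the unique optimum. An adversary can answer $1$ to every paired query until only one candidate is left.
\end{proof}

All functions below have finite domains. We use the following facts.
\begin{itemize}
\item[(F1)] Jump convex functions, and even functions, are preserved by translating or negating variables, positive scaling, adding a separable convex function, restricting to a box that meets the domain, and summing functions of disjoint sets of variables. This follows directly from \eqref{exc}; see \cite[Section 4]{Mu2}.
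\item[(F2)] Both classes are preserved by {\em aggregation}. Given a partition of the variables, aggregation replaces $f$ by its minimum subject to prescribed sums over the parts, viewed as a function of these sums \cite[Theorem 11]{KMT}, \cite[Theorem 4.6]{Mu2}.
\item[(F3)] Let $\tilde f(x,\rho):=f(x)$ if $\rho\in\{0,1\}$ is the parity of $\sum_c x_c$, and $\tilde f(x,\rho):=\infty$ otherwise. If $f$ is jump convex then $\tilde f$ is even \cite[Theorem 3.2]{Mu2}.
\end{itemize}
An even function of $0/1$ variables, viewed as a set function, is called a {\em valuation}. Up to sign it is a valuated delta-matroid of Dress and Wenzel \cite{DW}.

\begin{lemma}\label{basic}
Let $f$ be even.
\begin{enumerate}
\item If $x,y\in\dom f$ differ by at least three in some coordinate, then there are $x',y'$ with $x'+y'=x+y$, $f(x')+f(y')\le f(x)+f(y)$ and $\|x'\|_2^2+\|y'\|_2^2<\|x\|_2^2+\|y\|_2^2$.
\item Let $(s_p)_{p\in N}$ be signed unit vectors, with equal signs within each coordinate. Then for any integer $x$, the function $h(S):=f(x+\sum_{p\in S}s_p)$ is a valuation, unless it is identically $\infty$.
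\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, apply \eqref{exc} with $s$ in that coordinate. Moving two numbers at distance $\delta$ toward each other by $j$ each changes the sum of their squares by $2j(j-\delta)$. This is negative in that coordinate and nonpositive in the others.

For part 2, take $S,T\in\dom h$ and, by symmetry, $p\in S\setminus T$. If some $q\in T\setminus S$ has $s_q=s_p$, exchange $p$ and $q$. Otherwise $-s_p$ is a step from the point of $S$ to the point of $T$. The second step supplied by \eqref{exc} is then realized by flipping some $q\in(S\sd T)-p$.
\end{proof}

\begin{lemma}\label{links}
Let $h$ be a valuation and $S,T\in\dom h$. Fix disjoint pairs in $S\sd T$, called links, and call the other elements of $S\sd T$ free. For every free $p$ there are a free $q\ne p$ and sets $D,D'$, each consisting of $p$, $q$ and some links, such that $h(S\sd D)+h(T\sd D')\le h(S)+h(T)$.
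\end{lemma}

\begin{proof}
Consider the valuation $D\mapsto h(S\sd D)$ on subsets of $S\sd T$. In each link negate one variable, aggregate the two variables, and fix their sum to zero. By (F1) and (F2) this gives a valuation $g$ on the set $F$ of free elements, with $g(\emptyset)\le h(S)$ and $g(F)\le h(T)$. Now apply \eqref{exc} to $\emptyset$, $F$ and $p$.
\end{proof}

\section{Listed functions}\label{s3}

This section provides the following subroutine.

\begin{lemma}\label{partition}
Let $h_1,\dots,h_m$ be integer valuations on a set $A$, each given by the list of its finite values and each finite at $\emptyset$. In polynomial time we can find a partition $A=X_1\uplus\dots\uplus X_m$ minimizing $\sum_i h_i(X_i)$, or report that none has finite value.
\end{lemma}

The proof shrinks blossoms in the manner of Edmonds \cite{Edm} and \cite{KKR}. Blossoms were recovered from the values of optimal near-perfect matchings in \cite{CGS}. Replacing part of a set by its parity also appears in \cite{TF}, and the reduction of optimization to an optimality test follows an idea in \cite{Sch}.

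We call the indices $i$ {\em agents}, the members of $A$ {\em items}, and the members of $[m]\times A$ {\em incidences}. The {\em cost} $h(X):=\sum_i h_i(X_i)$ is a valuation on sets $X$ of incidences, and an {\em allocation} is a set of finite cost. The {\em excess} $\ex_X(a)$ is the number of agents taking $a$, minus one. An allocation {\em misses} $a$ if its excess vector is $-{\bf1}_a$, and {\em doubles} $a$ if it is ${\bf1}_a$. In both cases it is a {\em near partition} with {\em hole} $a$.

A {\em table} $M$ contains, for each item $a$, an allocation $M^a$ missing $a$. It is {\em optimal} if each $M^a$ has minimum cost among the allocations missing $a$, and {\em strictly optimal} if these minimizers are unique. Each $h_i$ has constant parity, so when a table exists, every allocation has odd total excess.

A doubling is {\em simple} if it arises from some $M^a$ by giving one agent two more items, one of which is $a$. Let $\kappa$ be the minimum of $h(Y)+h(M^b)$ over all $b$ and all $Y$ doubling $b$. Let $\kappa_0$ be the same minimum over simple doublings. A {\em pair agent} is an agent with domain $\{\emptyset,\{a,b\}\}$. The system is {\em complete} if every two items have a pair agent, in which case $\kappa_0$ is finite for $|A|\ge2$.

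Number the incidences $p_0,\dots,p_{N-1}$. To {\em perturb} an integer cost is to replace it by
\begin{equation}\label{pert}
3^Nh(X)+\sum_{p_j\in X}3^j\ .
\end{equation}
This preserves strict inequalities between sums of two costs. After perturbing, $h(X)+h(Y)$ determines the sum of indicator vectors ${\bf1}_X+{\bf1}_Y$.

For $B\subseteq A$, call an allocation $W$ {\em $B$-loose} if $\sum_{a\notin B}|\ex_W(a)|\le1$. We apply Lemma \ref{links} to such a $W$ and an allocation $Z$ with zero excess outside $B$, always with the following {\em standard links}. All incidences of $Z\sd W$ at $B$ are free. If $\ex_W(a)\neq0$ for some $a\notin B$, then one incidence at $a$ is also free: that of $Z$ if the excess is $-1$, and one of $W\setminus Z$ otherwise. The remaining incidences form links, each consisting of an incidence of $Z$ and an incidence of $W$ at the same item. Flipping a link changes no excess, so both allocations produced by the lemma are $B$-loose.

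\begin{lemma}\label{loose}
Suppose all near partitions have nonnegative cost, and $X$ misses some $b\in B$. Suppose that for every incidence $p$ at $B$ there is a near partition $Z$ of cost zero such that:
\begin{enumerate}
\item $Z\sd\{p\}$ has zero excess, and $Z$ agrees with $X$ at $p$ and outside $B$;
\item if a near partition of cost zero differs from $Z$ on $B$ in exactly two incidences $p,q$, then $Z$ agrees with $X$ at $q$.
\end{enumerate}
Then all $B$-loose allocations have nonnegative cost.
\end{lemma}

\begin{proof}
Among the $B$-loose allocations of minimum cost, choose $W$ with $|W\sd X|$ smallest. Suppose $W\sd X$ contains an incidence $p$ at $B$. Apply Lemma \ref{links} to the corresponding $Z$ and to $W$, at $p$. The set $Z\sd D$ is a near partition and $W\sd D'$ is $B$-loose. Hence $h(Z\sd D)=0$ and $h(W\sd D')=h(W)$. By conditions 1 and 2, $Z$ agrees with $X$ on $D'$. So $D'\subseteq W\sd X$, contradicting the choice of $W$. Thus $W$ agrees with $X$ on $B$. By parity it misses $b$, so $h(W)\ge0$.
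\end{proof}

We now describe a recursive test for a table $M$ of a complete integer system.
\begin{enumerate}
\item If $|A|=1$, accept. Otherwise perturb $h$.
\item Find a simple doubling $Y$, of an item $b$, attaining $\kappa_0$. Put $X:=M^b$ and $Q:=X\sd Y$. Let $B$ be the set of items occurring in $Q$. By the parity of the agents, $|B|\ge2$.
\item Define the following cost, distributing its affine part among the agents:
$$\hat h(W)\ :=\ 2h(W)-\kappa_0+\sum_{a\in A}\ex_W(a)\,\bigl(2h(M^a)-\kappa_0\bigr)\ .$$
\item Replace $B$ by one new item $\beta$. Let $\pi_i(S)$ be $S\setminus B$, with $\beta$ added if $|S\cap B|\not\equiv|X_i\cap B|\pmod 2$. Put $h'_i(S'):=\min\{\hat h_i(S):\pi_i(S)=S'\}$. Applying $\pi$ agent by agent, put $M'^\beta:=\pi(X)$ and $M'^a:=\pi(M^a)$ for $a\notin B$.
\item Reject unless $M'$ is a table, all its members have $h'$-cost zero, and all its simple doublings have nonnegative $h'$-cost. Otherwise return the answer of the test on $h'$ and $M'$.
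\end{enumerate}

Each $h'_i$ is a valuation. To see this, take sets $S,T$ attaining two of its values, pair up as many elements of $(S\sd T)\cap B$ as possible into links, and apply Lemma \ref{links}. The new system is complete, because a pair agent for $\{a,b\}$ with $a\notin B$ takes nothing in $X$ and so becomes a pair agent for $\{a,\beta\}$. Lists do not grow, and each of the fewer than $|A|$ levels adds $O(N)$ bits to the numbers. So the test runs in polynomial time.

By parity, $\pi(W)$ is determined by the part of the allocation $W$ outside $B$. Note also that
\begin{equation}\label{norm}
\hat h(W)=\begin{cases}2\,(h(W)-h(M^a))&\text{if $W$ misses $a$,}\\
2\,(h(W)+h(M^a)-\kappa_0)&\text{if $W$ doubles $a$.}\end{cases}
\end{equation}

\begin{lemma}\label{blossom}
Suppose $M$ is optimal for the perturbed cost. Then every $B$-loose allocation $W$ has $\hat h(W)\ge0$. Suppose further that $\hat h(W)=0$. If $W$ has zero excess outside $B$, it agrees with $X$ outside $B$. If $\ex_W(a)=-1$ for some $a\notin B$, it agrees with $M^a$ outside $B$.
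\end{lemma}

\begin{proof}
For the moment let $Y$ be any doubling attaining $\kappa$, and define $b,X,Q,B$ from it. Call the $M^a$ and the doublings attaining $\kappa$ {\em tight}. By \eqref{pert}, $M^a$ is the only optimal allocation missing $a$. Each item of $B$ has exactly two incidences in $Q$, and $X$ has no other incidences at $B$.

Call $Z$ {\em balanced} if $Z\sd X\subseteq Q$ and both $Z$ and $Z\sd Q$ are tight. These two have opposite excesses, so the only possible balanced allocations with hole $c$ are $M^c$ and $M^c\sd Q$. Let $Z$ be balanced with hole $c$, and let $p$ be either incidence of $Q$ at $c$. Applying \eqref{exc} to $Z$ and $Z\sd Q$ gives $p'\in Q-p$ such that flipping $\{p,p'\}$ in both yields total cost at most $\kappa$. The two results are near partitions with opposite excesses, so both are tight and $Z\sd\{p,p'\}$ is balanced. By parity, $p$ and $p'$ belong to the same agent, hence to different items.

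Start from $X$ and repeat this move. Always leave an item by the incidence other than the one through which it was entered, and stop when a hole first repeats. The two balanced allocations with that hole differ at the items visited in between, so their difference is all of $Q$. It follows that the repeated hole is $b$, that each item of $B$ was visited, and that the flipped pairs partition $Q$. Therefore, for every $c\in B$, both $M^c$ and $M^c\sd Q$ are tight and arise from $X$ by flipping some of these pairs.

There are no other tight doublings. Indeed, if a tight $Y'$ doubles $c$, then ${\bf1}_{Y'}+{\bf1}_{M^c}={\bf1}_Y+{\bf1}_X$ by \eqref{pert}, so $Y'=M^c\sd Q$ and $c\in B$. Moreover, some move of the walk turns an $M^c$ into a doubling, and this doubling is simple. So $\kappa_0=\kappa$, and all of the above applies to the $Y$ chosen by the test. By \eqref{norm}, $\hat h$ is nonnegative on near partitions and vanishes exactly on the tight ones.

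We check the conditions of Lemma \ref{loose} for $\hat h$. Let $p$ be an incidence at $c\in B$. If $p\notin Q$, take $Z:=M^c$. Otherwise take the one of $M^c$ and $M^c\sd Q$ that agrees with $X$ at $p$. Then condition 1 holds. A tight near partition as in condition 2 has its hole in $B$, so $\{p,q\}$ is one of the flipped pairs. Since $Z\sd X$ is a union of such pairs and avoids $p$, it avoids $q$. This proves the first claim.

For the other claims, fix an incidence $o$ outside $B$ and let $\chi(W)$ indicate whether $o\in W$. The affine function
$$\theta(W)\ :=\ \chi(W)-\chi(X)+\sum_{a\notin B}\ex_W(a)\,\bigl(\chi(M^a)-\chi(X)\bigr)$$
vanishes on all tight near partitions. So for small $\varepsilon$ of either sign, $\hat h+\varepsilon\theta$ is nonnegative on near partitions and has the same zeros among them as $\hat h$. Lemma \ref{loose} therefore applies to it as well. Hence a $B$-loose $W$ with $\hat h(W)=0$ has $\theta(W)=0$, which is the claimed agreement at $o$.
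\end{proof}

\begin{lemma}\label{test}
The test accepts every strictly optimal table. If it accepts $M$, then $M$ is optimal and $\kappa=\kappa_0$.
\end{lemma}

\begin{proof}
We use induction on $|A|$. If $|A|=1$, the empty set is the only allocation and both claims hold.

Let $M$ be strictly optimal. It remains so after perturbing, so Lemma \ref{blossom} applies. For $a\notin B$, apply Lemma \ref{links} to $X$ and $M^a$, at the free incidence at $a$. Both results are $B$-loose, so both have $\hat h$-cost zero. The result $X\sd D$ has excess $-1$ at $a$, so it agrees with $M^a$ outside $B$. It differs from $X$ in exactly one incidence at $B$. Thus $M'^a=\pi(X\sd D)$ misses $a$. Since $\pi(X)$ misses $\beta$, $M'$ is a table, and its costs are at most zero.

Every near partition of the new system is the image of a $B$-loose allocation of the same cost. By Lemma \ref{blossom}, its cost is nonnegative, and if it misses an item at cost zero then it belongs to $M'$. So step 5 does not reject and $M'$ is strictly optimal. By induction the test accepts.

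Conversely, suppose the test accepts. By step 5 and induction, all near partitions of the new system have nonnegative cost. Apply Lemma \ref{loose} to that system, with the set $\{\beta\}$ and with $M'^\beta$ in the roles of both $X$ and $Z$. It shows that all $\{\beta\}$-loose allocations have nonnegative cost. Hence $\hat h(W)\ge h'(\pi(W))\ge0$ for every near partition $W$ of the old system. By \eqref{norm}, $M$ is optimal and $\kappa=\kappa_0$ for the perturbed cost. Perturbing preserves strict inequalities, so the same holds for the original cost.
\end{proof}

\begin{proof}[Proof of Lemma \ref{partition}]
Every agent takes an even set, so we may assume that $|A|$ is even and positive. Compute an integer $K>2\sum_i\max\{|h_i(S)|:S\in\dom h_i\}$. Add a dummy item $a_0$, and add a new pair agent for every two items, with cost $0$ for the empty set and cost $K$ for its pair. If an optimal allocation missing $a_0$ uses no new agent, it is an optimal partition. Otherwise no partition of finite value exists. So it suffices to find an optimal table.

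Arrange the items on an odd cycle, and temporarily lower to $-K$ the costs of the new agents on its edges. The near-perfect matchings of the cycle then form a strictly optimal table. Perturb the cost. We restore the lowered costs one at a time, maintaining an optimal table.

Let $h$ be the current perturbed cost. Let $h_\lambda$ charge an extra $\lambda$ for using the agent being restored, where $0\le\lambda\le\Lambda:=2K3^N$. As $\lambda$ grows, the optimal allocation missing $a$ changes at most once, from the best one that uses this agent to the best one that does not. This can only happen at an integer strictly between $0$ and $\Lambda$. At half-integers all optima are unique, so by Lemma \ref{test} the test applied to $2h_\lambda$ decides whether the current table is optimal.

By binary search find the next integer $\lambda<\Lambda$, if there is one, such that the table is optimal at $\lambda-\frac12$ but not at $\lambda+\frac12$. Whenever an entry $M^a$ has to be replaced there by some $R^a$, we have
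$$\lambda\ =\ h(R^a)-h(M^a)\ \equiv\ \sum_j3^j\,({\bf1}_{R^a}-{\bf1}_{M^a})_{p_j}\pmod{3^N}\ .$$
A residue modulo $3^N$ has a unique expansion with $N$ digits from $\{-1,0,1\}$. So $\lambda$ reveals the vector ${\bf1}_{R^a}-{\bf1}_{M^a}$. Add this vector to each entry for which the result is an allocation that misses the same item and is cheaper at $\lambda+\frac12$. The table is then optimal at $\lambda+\frac12$. While one cost is restored, each entry is replaced at most once, so the total time is polynomial.
\end{proof}

\section{Jump convex functions}\label{s4}

We now turn to oracles and large capacities. A {\em network} is a list of even functions $g_1,\dots,g_m$, called {\em blocks}, each depending on at most $q$ integer variables, such that every variable occurs in exactly two blocks. Solving it means minimizing $\sum_j g_j$.

\begin{lemma}\label{small}
Suppose the blocks are integer valued and each has its domain in a given box with sides of length at most eight. Then the network can be solved in time $2^{O(q)}$ times a polynomial in $m$ and the bit length of the values.
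\end{lemma}

\begin{proof}
Intersect the two ranges of each variable, and write the variable as its lower bound plus a sum of at most eight bits. If some range or domain becomes empty, there is no solution. Otherwise, by Lemma \ref{basic}, each block becomes a valuation on at most $8q$ bits, which we list.

Choose a reference set in the domain of each block. Make the block an agent that takes the bits it flips relative to its reference set. A bit on which its two reference sets disagree becomes one item, available to both blocks. Any other bit becomes two items, one for each block, together with a pair agent of cost zero. The partitions of finite cost correspond to the consistent choices of bits, so Lemma \ref{partition} applies.
\end{proof}

A {\em state} of a network is a tuple $y=(y^1,\dots,y^m)$ with $y^j\in\dom g_j$, so it contains two copies of each variable. Its {\em discrepancy} records, for each variable, the first copy minus the second. A state is {\em optimal} if it minimizes $G(y):=\sum_j g_j(y^j)$ among the states with its discrepancy. The next lemma bounds how far an optimal state must move, independently of the capacities.

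\begin{lemma}\label{near}
Let $y$ be an optimal state with discrepancy $z$. Let $z'$ be the discrepancy of some state, with $\|z'-z\|_1=2$. Then there is an optimal state $y'$ with discrepancy $z'$ and $\|y'-y\|_\infty\le4$.
\end{lemma}

\begin{proof}
Choose an optimal state $y'$ with discrepancy $z'$ that minimizes $\|y'-y\|_1$. Write $y'-y=\sum_{p\in N}s_p$ as a sum of $\|y'-y\|_1$ signed unit vectors. By Lemma \ref{basic}, $h(S):=G(y+\sum_{p\in S}s_p)$ is a valuation on $N$.

For each variable whose two copies move in the same direction, pair up as many steps as possible into {\em ordinary links}, each with one step from each copy. Exactly $\|z'-z\|_1=2$ steps remain, and they form the {\em special link}. It suffices to show that no variable has more than two ordinary links.

A union of links has discrepancy $z'$ if it contains the special link, and $z$ otherwise. Among unions of the first kind $N$ is the only minimizer of $h$, by the choice of $y'$. Among those of the second kind $\emptyset$ is a minimizer. Add $\varepsilon|S|$ to $h$ for a small $\varepsilon>0$, so that both minimizers are unique. Then add a constant and a multiple of the indicator of one special step so that $h(\emptyset)=h(N)=0$. Every other union of links now has positive value.

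Suppose some variable has $d\ge3$ ordinary links. Let $\alpha(a,b)$ be the minimum of $h(S)$ over the sets $S$ that take, from these $d$ links, $a$ steps of the first copy and $b$ steps of the second, and otherwise consist of whole links. By (F1) and (F2), used as in Lemma \ref{links}, $\alpha$ is even. The ordinary steps of one copy are interchangeable, so
\begin{equation}\label{diag}
\alpha(0,0)=\alpha(d,d)=0,\qquad \alpha(j,j)>0\quad\text{for }0<j<d\ .
\end{equation}
Among the pairs $v,v'$ with $v+v'=(d,d)$ and $\alpha(v)+\alpha(v')\le0$, choose one minimizing $\|v\|_2^2+\|v'\|_2^2$. By Lemma \ref{basic}, $\|v-v'\|_\infty\le2$, so all entries lie strictly between $0$ and $d$. By \eqref{diag}, $v_1\ne v_2$. Since $v_1+v_2$ is even, we must have $d=2r$ with $r\ge2$ and
$$\{v,v'\}\ =\ \{(r+1,r-1),\ (r-1,r+1)\}\ .$$
Applying \eqref{exc} to this pair gives either $(r,r)$ twice, or $(r-1,r-1)$ and $(r+1,r+1)$, with total value at most zero. Both outcomes contradict \eqref{diag}.
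\end{proof}

To find a first optimal state we use two published results. Shioura and Tanaka \cite{ST} show that an even function with domain in $[0,U]^q$, given by an evaluation oracle and a point of its domain, can be minimized with a number of oracle calls and operations polynomial in $q$ and $\log U$. For rational polytopes with a known bound on the bit length of their vertices, linear optimization and separation are polynomial time equivalent \cite[Theorem 6.4.9]{GLS}.

\begin{lemma}\label{start}
Suppose each block is given by an oracle and a point of its domain, all variables range within $[0,U]$, and all finite values are integers in $[-C,C]$. In time $2^{O(q)}(m+\log U+\log C)^{O(1)}$ we can either find an optimal state whose discrepancy $z$ satisfies $\|z\|_\infty\le4$, or conclude that the network has no solution.
\end{lemma}

\begin{proof}
Let $P_j$ be the convex hull of the points $(v,g_j(v))$ and $(v,C)$ for $v\in\dom g_j$. To minimize $cv+\gamma t$ over $(v,t)\in P_j$, we minimize $cv+\gamma g_j(v)$ if $\gamma>0$, and $cv$ restricted to $\dom g_j$ if $\gamma\le0$. Both are even functions. So we can optimize, and hence separate, over each $P_j$ in polynomial time. We can therefore solve the linear program
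$$\min\Bigl\{\,\sum_j t_j\ :\ (x^j,t_j)\in P_j\ \text{ for all }j\,\Bigr\}\ ,$$
where $x$ assigns real values to the variables and $x^j$ is its restriction to block $j$. If the program is infeasible, so is the network. Otherwise let $(x,t)$ be an optimal solution.

Fix $j$, and consider the probability distributions on $\dom g_j$ with mean $x^j$ and expected cost at most $t_j$. At least one exists. Take one with the smallest expected squared norm. If two points of its support differed by three or more in some coordinate, moving equal mass from them to the two points of Lemma \ref{basic} would improve it. So its support lies within $\ell_\infty$-distance two of $x^j$. There are at most $5^q$ integer points that close to $x^j$. A linear program over these points therefore finds a distribution with mean $x^j$ and expected cost at most $t_j$. Let $y^j$ be any point of its support. The resulting state $y$ has discrepancy at most four in absolute value in each entry.

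It remains to see that $y$ is optimal. Write the first linear program with two copies of each variable and equations identifying them. Duality gives multipliers for these equations, and so vectors $c^j$, with two properties. Each $(x^j,t_j)$ minimizes $c^jv+t$ over $P_j$, and for any state $\bar y$ the sum $\sum_jc^j\bar y^j$ depends only on its discrepancy. By the first property, every point in the support of our $j$-th distribution minimizes $c^jv+g_j(v)$. By the second, $y$ is optimal.
\end{proof}

\noindent{\bf Theorem \ref{main}}
{\it Optimization over colored degree sequences can be solved in time $2^{O(k)}L^{O(1)}$ for every graph, all capacities, and all jump convex functions $f_1,\dots,f_n$.}

\begin{proof}
We express the problem as a network with all variables in $[0,U]$. A constraint is regarded as a function equal to zero where it holds and to $\infty$ elsewhere.
\begin{itemize}
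\item For each edge $e=\{i,j\}$, take a block in the variables $x_e^i,x_e^j$. It equals $w_e(a)$ if both variables equal $a\in\{0,\dots,u_e\}$, and $\infty$ otherwise. It is even because $w_e$ is convex.
\item For each vertex $i$ and each color, with edges $e_1,\dots,e_r$ where $r\ge0$, take new variables $\sigma_0,\dots,\sigma_r$ and the constraints $\sigma_0=0$ and $\sigma_l=\sigma_{l-1}+x^i_{e_l}$ for $l\in[r]$. Each is even, since a step in one variable can be compensated by a step in another.
\item For each vertex $i$, take the block $\tilde f_i$ of (F3). Its variables are the $k$ final sums $\sigma_r$ at $i$ and a bit $\rho_i$.
\item Take bits $\tau_0,\dots,\tau_n$ and the even constraints $\tau_0=0$, $\tau_n=0$, and $\tau_i\equiv\tau_{i-1}+\rho_i\pmod2$ for $i\in[n]$.
\end{itemize}
Every variable occurs in exactly two blocks. The last constraints exclude no subgraph, because the sum of all degrees is even. So the network is equivalent to our problem. It has $O(nk+|E|)$ blocks and variables, it has $q\le\max\{k+1,3\}$, and a point of each domain is known.

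Apply Lemma \ref{start}. Unless it shows that there is no solution, we get an optimal state $y$ whose discrepancy $z$ has $\|z\|_1=O(nk+|E|)$.

While $z\neq0$, go over all $z'$ with $\|z'-z\|_1=2$ and $\|z'\|_1=\|z\|_1-2$. For each of them, minimize $G$ over the states with discrepancy $z'$ that lie within $\ell_\infty$-distance four of $y$. After translating the first copy of each variable by its entry of $z'$, this is a network of the kind solved in Lemma \ref{small}. By Lemma \ref{near}, if any state has discrepancy $z'$, then this computation returns an optimal one. At the first success replace $y$ and $z$ and continue. If no $z'$ succeeds, report that there is no solution.

This report is correct. By (F1) and (F2), the minimum of $G$ as a function of the discrepancy is even. If $0$ is in its domain, then \eqref{exc} applied to $z$ and $0$ shows that one of the vectors $z'$ is in its domain too.

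Otherwise, after $O(nk+|E|)$ rounds we have an optimal state with discrepancy zero, which gives an optimal subgraph. Each round calls Lemma \ref{small} at most $O((nk+|E|)^2)$ times, and the time bound follows.
\end{proof}

\begin{example}
The bound of two ordinary links in the proof of Lemma \ref{near} cannot be lowered. Join two triangles by a bridge, give every edge capacity two, and let each vertex be a block requiring degree two. There are exactly two solutions. One takes each triangle edge once, and the other takes the bridge and the two edges disjoint from it twice. Now cut a triangle edge incident with the bridge into two variables, and attach to each a block that fixes its own copy to one. The first solution is the only state with discrepancy zero. The second is the only state with its discrepancy, which has $\ell_1$-norm two. Passing between them moves both copies of the bridge by two.
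\end{example}

\section{Degree lists}\label{s5}

Finally we add general factor constraints. In minimization form, a function is a {\em valuated jump system} of \cite{SX} if its domain is a jump system and the following holds: whenever, after adding an affine function, two points are its only minimizers on the box they span, they are at $\ell_1$-distance at most two. Jump convex functions satisfy both requirements by \eqref{exc}.

Theorem 1 of \cite{SX} states the following. Consider a valuated jump system in $r$ variables, and lists as in Theorem \ref{lists}. Given a point of the domain in the box spanned by the lists, the function can be minimized over the product of the lists by $O(r^2)$ minimizations over products of parity intervals and $O(\ell+r^3)$ further operations.

\vskip.2cm\noindent{\bf Theorem \ref{lists}}
{\it Suppose in addition that each vertex $i$ in some set $I$ uses one color, has a univariate convex function $f_i$, and must have its degree in a list $B_i$ whose consecutive members differ by at most two. If the lists are written using $\ell$ intervals and parity intervals in total, then the problem can be solved in time $2^{O(k)}(L+\ell)^{O(1)}$.}

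\begin{proof}
First apply Theorem \ref{main} with each $f_i$, $i\in I$, restricted to $[\min B_i,\max B_i]$. If no subgraph has finite value we are done. Otherwise, for $v\in\Z^I$ let $g(v)$ be the minimum value of a subgraph with $d_i(x)=v_i$ for all $i\in I$, ignoring the lists. We have just found a point of $\dom g$ in the box spanned by the lists.

We claim that $g$ is jump convex. Take the edge blocks and the sum blocks from the proof of Theorem \ref{main}, and the functions $f_i$ for $i\notin I$, and add them on disjoint copies of their variables. For each variable that occurs twice, negate one copy, aggregate the two, and fix their sum to zero. The remaining variables are the degrees at $I$, and adding $\sum_{i\in I}f_i(v_i)$ gives $g$. The claim follows from (F1) and (F2).

A convex function restricted to a parity interval is even. So Theorem \ref{main} minimizes $g$ over any product of parity intervals, and supplies a subgraph attaining the minimum. The theorem of \cite{SX} now finishes the proof.
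\end{proof}

\end{document}
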